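# A Seven-Point Ordinal Characterization of Additive Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The additive tree is a standard model of similarity, and the four-point condition determines whether a set of distances fits it. Experiments, however, often supply only ordinal judgments: which of two stimuli is more similar to a reference. Victor, Aguilar and Waraich gave ordinal conditions for compatibility with an additive tree on four stimuli, and asked whether local compatibility yields a global model. We answer this question for continuous domains, that is, path-connected stimulus spaces on which strict judgments persist under small changes of the stimuli. If every seven stimuli are compatible with some additive tree, then a single scale satisfying the four-point condition accounts for all of the judgments. This scale is unique up to its unit and an additive constant. Seven cannot be replaced by six. No symmetry, metric, smoothness or link function is assumed.

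**Keywords:** perceptual spaces; additive trees; triads; four-point condition; conjoint measurement.

## 1 Introduction

Models of similarity are useful to the extent that data can confirm or exclude them. The additive tree, or *addtree* [15], is attractive in this respect, because a metric comes from a tree exactly when its restriction to every four points does [6]. But this criterion involves sums of distances. A triadic experiment reveals only whether $x$ or $y$ is more similar to a reference $r$.

Victor, Aguilar and Waraich [18] translated the four-point condition into conditions on such judgments, and used them to build an index of local addtree structure. They left open whether the trees that fit small sets of stimuli can be replaced by one tree. They also asked whether the monotonic transformations that turn dissimilarities into tree distances can be replaced by one transformation. Without such a result, local tests can reject the model but cannot characterize it.

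For arbitrary finite stimulus sets the outlook is poor. Deciding whether triadic judgments come from a weighted tree is NP-hard [17], so no test on subsets of bounded size decides it unless P = NP. Many perceptual domains, however, are continuous. Luminance and the texture parameters studied in [18] are examples.

The goal of this work is to show that continuous domains have an exact ordinal counterpart of the four-point condition, and that it involves seven stimuli. The trees fitted to different sets of seven may be unrelated, and the domain is not assumed to be tree-shaped. Its shape, the symmetry of the scale, and the uniqueness of the scale all follow from the local conditions.

The main difficulty is to recover addition from so few stimuli. The classical route uses the Thomsen condition, which here involves nine. Seven stimuli supply a degenerate case of it. We show that this case generates local symmetries of the judgments, and a counting argument then forces the full condition.

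Section 2 sets out the framework and proves the theorem, along with its consequence for a single monotonic transformation. Section 3 gives a domain that passes every test on six stimuli but has no global model. The Discussion covers earlier work, experimental design and limitations, and the Appendix contains a case analysis needed in Section 3.

## 2 Theory

### Overview, key terms, and preliminaries

Let $S$ be a set of stimuli. We write $x\prec_r y$ if $x$ is judged more similar than $y$ to the reference $r$, meaning that its choice probability exceeds $\tfrac12$. We write $x\sim_r y$ for a tie, and $x\preceq_r y$ for either. We assume that each $\preceq_r$ is complete and transitive, and that $r\prec_r x$ whenever $x\ne r$. These assumptions hold in the setting of [18], where judgments compare values of a dissimilarity $D(r,\cdot)$ that need not be symmetric.

We call $S$ a *continuous domain* if it is a path-connected topological space with more than one point, and $\{(r,x,y):x\prec_r y\}$ is open in $S^3$. Continuity of $D$ suffices for the second requirement. The sets
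$$H(u,z)=\{r: u\prec_r z\}$$
are then open. For $u\neq z$, the sets $H(u,z)$ and $H(z,u)$ are disjoint neighborhoods of $u$ and $z$. So $S$ is Hausdorff, and any two stimuli are joined by an *arc*, a homeomorphic image of $[0,1]$.

An *addtree distance* on a finite set is the path distance between points of a weighted tree. By [6], a metric is an addtree distance if and only if it satisfies the *four-point condition*: the two largest of
$$d(x,y)+d(z,w),\qquad d(x,z)+d(y,w),\qquad d(x,w)+d(y,z)$$
are equal. Following [18], the judgments on a set are *pointwise compatible* with $d$ if
$$x\prec_r y\iff d(r,x)<d(r,y). \tag{1}$$
We call them *weakly compatible* with $d$ if the implication from left to right holds. Thus weak compatibility ignores ties. We say that the judgments have *no local minima* if, whenever $x\ne r$, every neighborhood of $x$ contains some $x'\prec_r x$.

An *addtree scale* is a symmetric real function on pairs of distinct stimuli that satisfies the four-point condition for any four distinct stimuli. On any finite set, adding a large constant to it gives an addtree distance. The scale *represents* the judgments if (1) holds whenever $x,y\ne r$.

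**Theorem 1 (seven-point condition).** *On a continuous domain, the following are equivalent.*

*(a) Every set of at most seven stimuli is pointwise compatible with an addtree distance.*

*(b) There are no local minima, and every set of at most seven stimuli is weakly compatible with an addtree distance.*

*(c) The judgments on all of $S$ are represented by an addtree scale $d$.*

*The scale is unique up to $d\mapsto\lambda d+\gamma$ with $\lambda>0$. Neither (a) nor (b) implies (c) if seven is replaced by six.*

Clearly (c) implies (a), and indeed it implies that every finite set is pointwise compatible with an addtree distance. For the remaining implications we find the shape of $S$, construct a scale along each arc, and join these scales. The last assertion is proved in Section 3.

We use two facts about distinct points $u,z$ of a weighted tree.

**(T1)** The points closer to $u$ than to $z$ form one component of the tree with the midpoint of $u$ and $z$ removed. Hence two such sets with the same $z$ are disjoint or nested.

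**(T2)** If $x,y$ are closer to $u$, and $v,w$ are closer to $z$, then $d(v,x)-d(v,y)=d(w,x)-d(w,y)$. This is because all four paths pass through the midpoint.

We also use two published results. Let $X,Y$ be open intervals, and let $m:X\times Y\to\mathbb R$ be continuous and strictly increasing in each variable. For $x_1<x_2<x_3$ and $y_1<y_2<y_3$, let $E_{ij}$ be the equation $m(x_i,y_j)=m(x_j,y_i)$. The *Thomsen condition* says that any two of $E_{12},E_{13},E_{23}$ imply the third.

**Debreu's theorem** [8; 11, Ch. 6]. Under the Thomsen condition, there are continuous strictly increasing functions $a,b,\varphi$ with $b(x)+a(y)=\varphi(m(x,y))$.

It is enough to check that $E_{13}$ and $E_{23}$ imply $E_{12}$. Indeed, given $E_{13}$, exactly one $y_2$ solves $E_{23}$ and at most one solves $E_{12}$, so these two equations are then equivalent. If $E_{12}$ and $E_{23}$ held without $E_{13}$, lowering $x_3$ or $y_3$ until $E_{13}$ holds would destroy $E_{23}$ but not $E_{12}$, a contradiction.

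**Pexider's equation** [14]. If strictly increasing functions satisfy $F(s)+G(t)=K(s+t)$ on a connected open subset of the plane, then they are affine on the corresponding intervals, with a common slope. In particular, the functions $a,b$ in Debreu's theorem are unique up to a common positive factor and additive constants.

### The shape of the domain

**Proposition 1 (tree structure).** *Assume (a) or (b).*

*(i) Any two distinct stimuli $x,y$ are joined by a unique arc $[x,y]$.*

*(ii) Let $c$ be the projection of $r$ onto $[x,y]$, that is, the first point of $[r,x]$ that lies in $[x,y]$. Then $r$ and $c$ rank $x$ and $y$ in the same way. In particular,*
$$x\prec_r y\quad\text{whenever } x\in[r,y). \tag{2}$$

*Proof.* **Step 1.** If $x,y\in H(u,z)$ and $v,w\in H(z,u)$, then $v$ and $w$ rank $x$ and $y$ in the same way.

Under (a), this is (T2). Under (b), suppose that it fails. After renaming, $x\preceq_v y$ and $y\prec_w x$. Since $x\ne v$, we can replace $x$ by a nearby $x'\prec_v x$ while keeping the strict judgments just listed. Now $x'\prec_v y$ and $y\prec_w x'$, and weak compatibility contradicts (T2).

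**Step 2.** Say that $x,y\ne z$ lie in the same *direction* from $z$ if both belong to some $H(u,z)$. This relation is symmetric, and it is reflexive because $x\in H(x,z)$.

For transitivity, let $x,y\in H(u,z)$ and $y,v\in H(u',z)$, and take an addtree for these stimuli. By (T1), and exchanging the roles of $(x,u)$ and $(v,u')$ if necessary, $d(v,u)<d(v,z)$. Under (a), this gives $x,v\in H(u,z)$. Under (b), it gives $u\preceq_v z$. If this is a tie, then $u\neq v$, and a nearby $u''\prec_v u$ has $x,v\in H(u'',z)$.

So the directions partition $S\setminus\{z\}$ into open sets. Say that $z$ is *between* $x$ and $y$ if they lie in different directions from $z$. Such a point lies on every arc from $x$ to $y$.

**Step 3.** Suppose that $r\notin\{x,y\}$ is not between $x$ and $y$. Then $x,y\in H(u,r)$ for some $u$, which is an open condition on $r$. By Step 1, the ranking of $x$ and $y$ is constant on the neighborhood $H(r,u)$ of $r$. The rankings near $x$ and near $y$ are opposite. Therefore every arc from $x$ to $y$ contains a point between them.

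Fix such an arc. Its endpoints, together with the points between $x$ and $y$, form a closed subset $E$. If $E$ were not the whole arc, it would have a gap with ends $x',y'$. Some point $z$ of the gap is between $x'$ and $y'$. The subarcs from $x$ to $x'$ and from $y'$ to $y$ avoid $z$, so $z$ is between $x$ and $y$, a contradiction. Thus the arc equals $E$, which proves (i).

**Step 4.** By Step 3, the ranking of $x$ and $y$ is constant along $[r,c)$. If the ranking at $c$ is strict, openness shows that $r$ shares it. The case $c=x$ gives (2).

Finally, suppose that $x\sim_c y$ but $x\prec_r y$. Choose $y'\in(c,y)$ so close to $y$ that $x\prec_r y'$. By (2), $y'\prec_c x$, and hence $y'\prec_r x$ by the strict case. This is a contradiction, and $y\prec_r x$ is excluded in the same way. ∎

By (2), there are no local minima, so (a) implies (b). From now on we assume (b).

### Judgments along an arc

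Identify an arc with $[0,1]$. Let $x_1<\dots<x_n$ be stimuli on it, and let $d$ be an addtree distance weakly compatible with them. Put $a(x)=d(x_1,x)$ and $b(x)=d(x_1,x_n)-d(x,x_n)$. Both functions are strictly increasing, by (2). For $x<y$ in this set, (2) also shows that $x_1,x$ are closer to $x$, while $y,x_n$ are closer to $y$. So (T2) gives
$$d(x,y)=a(y)-b(x). \tag{3}$$
For $x<z<y$, it follows that
$$d(z,y)-d(z,x)=b(x)+a(y)-a(z)-b(z). \tag{4}$$

**Proposition 2 (midpoints and closure).** *There is a continuous function $m(x,y)$, defined for $0\le x\le y\le1$ and strictly increasing in each variable, such that $m(x,x)=x$ and, for $x<y$ and $z$ on the arc,*
$$x\prec_z y\iff z<m(x,y),\qquad y\prec_z x\iff z>m(x,y).$$
*Moreover, if $0<x<x'<q<y'<y<1$ and $m(x,y)=q$, then*
$$m(x',q)=m(x,y')\iff m(q,y')=m(x',y). \tag{5}$$

*Proof.* We first show that there are no $x<z<z'<y$ with $y\preceq_z x$ and $x\preceq_{z'}y$. Suppose that there are. At a boundary point $w_0$ of $\{w\in[z',y]:z'\prec_w y\}$ we have $y\sim_{w_0}z'\prec_{w_0}z$. So some $w\in(z',y)$ has $z'\prec_w y\prec_w z$. Choose $y'\in(w,y)$ close to $y$, and then $x'\in(x,z)$ close to $x$. By (2) and openness,
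$$y'\prec_z x',\qquad x'\prec_{z'}y,\qquad y\prec_w z,\qquad z'\prec_w y'.$$
Apply (4) to these six stimuli. The first two judgments give $a(y)-a(y')>b(z')-b(z)$, and the last two give the opposite inequality.

Thus $x$ and $y$ are tied at exactly one point $m(x,y)$ of the arc, with the stated judgments on either side. Monotonicity follows from (2) and transitivity, and continuity follows from openness.

To prove (5), consider
$$\Delta_1=m(x,y)-q,\qquad \Delta_2=m(x',q)-m(x,y'),\qquad \Delta_3=m(q,y')-m(x',y).$$
Suppose that $\Delta_1=0$ and that exactly one of $\Delta_2,\Delta_3$ vanishes. A small perturbation gives all three the same nonzero sign: move $y$ and $x'$ if $\Delta_2=0$, and move $x$ and $y'$ if $\Delta_3=0$.

Choose $p\in(x',q)$ strictly between the two terms of $\Delta_2$, and $r\in(q,y')$ strictly between those of $\Delta_3$. Take an addtree for the seven stimuli
$$x<x'<p<q<r<y'<y. \tag{6}$$
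By (4), applied with references $q$, $p$ and $r$, the quantities
$$\begin{aligned}
&b(x)+a(y)-b(q)-a(q),\\
&b(x')+a(q)-b(x)-a(y'),\\
&b(q)+a(y')-b(x')-a(y)
\end{aligned}$$
all have the same nonzero sign. But their sum is zero. ∎

### From closure to additivity

The next proposition is the central step. It uses only the properties of $m$ listed in Proposition 2.

**Proposition 3 (additivity on an arc).** *There are continuous strictly increasing functions $a$ on $(0,1]$ and $b$ on $[0,1)$ such that*
$$b(x)+a(y)=a(m(x,y))+b(m(x,y))\qquad(x<y). \tag{7}$$
*Any other strictly increasing solution has the form $\lambda a+\gamma,\ \lambda b+\gamma'$ with $\lambda>0$.*

*Proof.* We work in $(0,1)$ until the last step. Call a triple $(x,p,y)$ *balanced* if $p=m(x,y)$. Let $\sigma_p z$ be the point on the other side of $p$ that is tied with $z$ from $p$, when it exists, and put $\sigma_pp=p$. This reflection is an involution. It is jointly continuous on an open set of pairs $(p,z)$, strictly increasing in $p$, and strictly decreasing in $z$.

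**Step 1: two moves.** Let $(x,p,y)$ be balanced. When the reflections exist, the triples
$$\begin{aligned}
R_q(x,p,y)&=(\sigma_pq,\ m(q,y),\ \sigma_qx) &&(p\le q\le y),\\
L_q(x,p,y)&=(\sigma_qy,\ m(x,q),\ \sigma_pq) &&(x\le q\le p)
\end{aligned}$$
are balanced too. For $R_q$, apply (5) to $x<\sigma_pq<q<y<\sigma_qx$. For $L_q$, apply it to $\sigma_qy<x<q<\sigma_pq<y$. The cases in which $q$ is at an end of its range are immediate. Note that, for fixed $q$, each coordinate of the new triple depends on only one coordinate of the old one.

**Step 2: the Thomsen condition near the diagonal.** We claim that each $t\in(0,1)$ has an open interval neighborhood $V$ with the following property. Let $s<s'\le q<q'$ lie in $V$, with $m(s,q')=m(s',q)$. Then, for $u\in[s,s']$ and $v\in[q,q']$,
$$m(u,q')=m(s',v)\ \Longrightarrow\ m(u,q)=m(s,v). \tag{8}$$

Put $p_1=m(s,q)$ and $p_2=m(s',q)$. For $p\in[p_1,p_2]$, define successively
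$$u=\sigma_pq,\qquad v=\sigma_{m(u,q')}s',\qquad \kappa(p)=m(s,v).$$
As $p$ runs through $[p_1,p_2]$, $u$ runs through $[s,s']$ and $v$ runs through $[q,q']$. So $\kappa$ is an increasing homeomorphism of $[p_1,p_2]$, and (8) says that it is the identity.

Apply the moves $R_q,\ L_{q'},\ L_{s'},\ R_s$, in this order, to a balanced triple $(x,p,y)$. The result is a balanced triple
$$(f(x),\ \kappa(p),\ g(y)), \tag{9}$$
where $g$ depends only on $y$, and
$$f(x)=\sigma_{m(x^*,s')}s,\qquad x^*=\sigma_{q'}\sigma_qx.$$
The function $f$ is continuous and strictly increasing, and $f(x)>x^*>x$.

We must check that the moves are permitted. Choose $w<t$ and $\delta>0$ so that, with $W_j=[w-j\delta,w+j\delta]$, the interval $W_4$ lies in $(0,t)$ and in the domain of $\sigma_t$. The four moves require, respectively,
$$p\le q\le y,\quad u\le q'\le m(q,y),\quad x^*\le s'\le m(u,q'),\quad m(x^*,s')\le s\le v.$$
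The inequalities that involve neither $x^*$ nor $y$ hold by construction. The others hold strictly when $x\in W_4$ and $s,s',q,q',p$ all equal $t$. In that case all the reflections exist and $f$ is the identity. So, for small $V$, (9) is valid for all $x\in W_4$, and $f$ moves these points by less than $\delta$.

Now repeat the construction with the parameters
$$s_0=\sigma_{p_1}p_2,\qquad s_0'=q_0=p_2,\qquad q_0'=\sigma_{p_2}s_0.$$
They lie in $[s,q']$ and give the same $p_1$ and $p_2$. For these parameters, (8) is an instance of (5). We therefore obtain a second map of the form (9), with first coordinate $f_0$, whose middle coordinate is the identity.

For $p<p'$ in $[p_1,p_2]$, let $Z_{p,p'}=\sigma_{p'}\sigma_p$, and write $Z=Z_{p_1,p_2}$. These are increasing maps. Shrinking $V$, we may assume that on $W_4$
$$x<Z_{p,p'}(x)\le Z(x)<x+\delta.$$
For $x\in W_2$, let $N(p,p';x)$ be the least $n$ with $Z_{p,p'}^n(x)\ge Z(x)$. This number is finite, and the iterates involved stay in $W_4$.

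The balanced triples that begin with $(x,p)$ and $(Z_{p,p'}x,\,p')$ have the same third coordinate. So (9) gives $f\circ Z_{p,p'}=Z_{\kappa(p),\kappa(p')}\circ f$, and in particular $f$ commutes with $Z$. The same reasoning applies to $f_0$. Hence, whenever the points involved lie in $W_2$,
$$N(\kappa(p),\kappa(p');f(x))=N(p,p';x)=N(p,p';f_0(x)). \tag{10}$$

Let $M(p,p')=\min_{x\in W_1}N(p,p';x)$. If $x\in W_1$, then $f(x)\in W_2$. If $f(x)$ lies to the right of $W_1$, finitely many applications of $f_0^{-1}$ return it to $W_1$ through points of $W_2$. Thus (10) yields
$$M(\kappa(p),\kappa(p'))\le M(p,p').$$
On the other hand, $M(p,p')\to\infty$ as $p'-p\to0$, since $Z_{p,p'}$ then tends uniformly to the identity. If $\kappa(p)\ne p$ for some $p$, the orbit $\kappa^j(p)$ is strictly monotone and converges. On consecutive terms of this orbit, $M$ would stay bounded and also tend to infinity. Therefore $\kappa$ is the identity, which proves (8).

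**Step 3: local additivity everywhere.** Let $\Omega=\{(x,y):0<x<y<1\}$. Call a point of $\Omega$ *additive* if, on some neighborhood of it, $b(x)+a(y)=\varphi(m(x,y))$ for continuous strictly increasing $a,b,\varphi$. The additive points form an open set. By Step 2 and Debreu's theorem, they include all points of $\Omega$ near any $(t,t)$.

Let $p=m(x,y)$, and suppose that $(p,y)$ is additive. Fix $q$ slightly larger than $p$. Then $R_q$ is defined on all balanced triples near $(x,p,y)$, and the outer coordinates of their images are near $(p,y)$. On these triples,
$$-a(\sigma_qx)+\varphi(m(q,y))=b(\sigma_pq).$$
The three terms are continuous strictly increasing functions of $x$, $y$ and $p$, respectively. So $(x,y)$ is additive.

Repeatedly replacing $x$ by $m(x,y)$ gives a sequence that converges to $y$. Hence every point of $\Omega$ is additive.

**Step 4: a global solution.** By Pexider's equation, two local representations agree near a common point after a unique change of unit and additive constants. Since $\Omega$ is simply connected, one of them continues to all of $\Omega$. This gives functions $B,A$ on $\Omega$ such that locally $B$, $A$ and $B+A$ are continuous strictly increasing functions of $x$, $y$ and $m$, respectively. The level sets of $x$, $y$ and $m$ in $\Omega$ are connected. So $b(x)+a(y)=\varphi(m(x,y))$ holds throughout $\Omega$, for functions defined on $(0,1)$.

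Letting $x$ and $y$ tend to a common point shows that $\varphi=a+b$. The identity $b(x)=\varphi(m(x,\tfrac12))-a(\tfrac12)$ extends $b$ continuously to $0$, and $a$ extends to $1$ in the same way. This proves (7).

For uniqueness, express another solution in the coordinates $b(x),a(y)$. It satisfies Pexider's equation, so it has the stated form on $(0,1)$. Equation (7) then determines its values at the endpoints. ∎

Define $d(x,y)=a(y)-b(x)$ for $x<y$. By (2), (4) and (7), this function represents the judgments on the arc. At interior points,
$$d(x,y)=\tfrac12|\varphi(y)-\varphi(x)|+h(x)+h(y),\qquad h=\tfrac12(a-b). \tag{11}$$
So $d$ satisfies the four-point condition, with the endpoints included by continuity. Conversely, the derivation of (3), with $x_1=0$ and $x_n=1$, applies to any addtree scale that represents the judgments on the arc. Its ties then give (7). Thus *each arc has a representing scale, unique up to a positive affine transformation*.

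### The global model

*Proof that (b) implies (c), and of uniqueness.* Let $T$ be the union of the arcs joining finitely many stimuli. By Proposition 1, $T$ is a finite topological tree. Choose a leaf $o$ of $T$. Any two arcs of $T$ that start at $o$ share an initial segment. Fixing the scale on one such segment therefore fixes consistent scales $d$ on all of these arcs.

Let $[x,y]$ be an arc of $T$ not contained in an arc from $o$. The projection $c$ of $o$ is interior to $[x,y]$, and $c\ne o$. A representing scale $d'$ on $[x,y]$ is an affine function of $d$ on $[c,x]$, and also on $[c,y]$. We check that these two affine functions coincide.

For $o'\in(o,c)$ near $c$, there are $x'\in(c,x)$ and $y'\in(c,y)$ with $x'\sim_c o'\sim_c y'$. Then
$$d(c,x')=d(c,o')=d(c,y'),\qquad d'(c,x')=d'(c,y').$$
So the affine functions agree at $d(c,o')$, which takes infinitely many values. We can therefore normalize $d'$ to agree with $d$ on both halves. This defines $d$ on $T$, and its restriction to each arc is a representing scale.

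If $c$ is not a leaf of $T$, (11) shows that $d(c,z)$ has the same limit $2h(c)$ as $z\to c$ along any edge. On the non-leaves, $d(x,y)-h(x)-h(y)$ is positive and additive along arcs, so it is a tree distance. Thus $d$ satisfies the four-point condition, with the leaves included by continuity.

It remains to check (1) when $r,x,y$ do not lie on one arc. Let $c$ be the projection of $r$ onto $[x,y]$. By (3), $d(r,x)=d(r,c)+d(c,x)-2h(c)$, and likewise for $y$. Hence
$$d(r,x)-d(r,y)=d(c,x)-d(c,y),$$
and (1) follows from Proposition 1(ii).

Every choice was forced by the scale on the initial segment, so $d$ is unique on $T$ up to a positive affine transformation. Finally, fix the scale on one arc of $S$. The scales on all finite trees containing that arc are then consistent. Any four stimuli lie in such a tree, so together these scales give the required scale on $S$. ∎

### A single monotonic transformation

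In [18], dissimilarities are called *setwise compatible* with $d$ if $d=F(D)$ for a strictly increasing $F$. On a continuous domain, the transformations for small sets can be replaced by a single one.

**Proposition 4 (global setwise compatibility).** *Let $D\geq 0$ be continuous and symmetric on a path-connected space, with $D(x,y)=0$ exactly when $x=y$. Suppose that every set of at most seven stimuli is setwise compatible with an addtree distance. Then there is one strictly increasing $F$ such that $F(D)$ is a metric that satisfies the four-point condition and is additive along arcs. This metric is unique up to a factor.*

*Proof.* Let $d$ be the scale of Theorem 1. Take $u<u'<v<v'$ on an arc, and let $w=m(u',v)$. Both $d$ and the local addtree distance on these five stimuli have the form (3). For each of them,
$$d(u',v')-d(u,v)=b(u)+a(v')-a(w)-b(w),$$
which vanishes exactly when $u\sim_w v'$. Hence $D$ is constant along any curve of pairs on which $d$ is constant.

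Suppose that $h(t)<h(t')$ at two interior points of the arc. Choose $\ell$ with $2h(t)<\ell<\min\{2h(t'),d(t,1)\}$. Move $x$ from $t$ toward $t'$ until $2h(x)$ first equals $\ell$. Before that point, there is a unique $y>x$ with $d(x,y)=\ell$, and $y-x$ tends to zero as the point is approached. Along this curve, $D$ is a positive constant that tends to zero, which is impossible.

So $h$ is constant on each open arc. Any two points that are interior to arcs are interior to a common arc, so we may normalize $h=0$ throughout. Now $d$ is a metric that is additive along arcs. Its level curves on an arc are connected, so there equal values of $d$ give equal values of $D$.

In general, let $d(x,y)=d(x',y')=\ell>0$. By the four-point condition, we may label the points so that $d(x,y')\ge\ell$. Choose $y'',x''\in[x,y']$ with $d(x,y'')=d(x'',y')=\ell$. Then
$$D(x,y)=D(x,y'')=D(x'',y')=D(x',y').$$
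Thus $D$ is a function of $d$, and (2) shows that this function is strictly increasing. Its inverse is $F$. Uniqueness follows from Theorem 1, since additivity fixes the constant. ∎

## 3 Application to a synthetic domain

We now show that seven stimuli are needed, even for a symmetric dissimilarity on a one-dimensional domain. Write $z_+=\max(z,0)$.

**Proposition 5 (six stimuli do not suffice).** *On $[0,1]$, let*
$$D(x,y)=|x-y|+\tfrac1{100}(x+y)\left(|x-y|-\tfrac14\right)_+^2 .$$
*The judgments have no local minima, and every six stimuli are pointwise compatible with an addtree distance. But no addtree scale represents the judgments.*

*Proof.* For $x<y$, the partial derivatives of $D$ are within $0.04$ of $-1$ and $1$, respectively. So (2) holds, and the equation $D(x,m)=D(m,y)$ defines a midpoint function. By implicit differentiation, both partial derivatives of $m$ lie in $[0.4,0.6]$. The Appendix shows that this implies compatibility on every six stimuli.

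On each interval of length $\tfrac14$, the judgments are represented by $|x-y|$. If a global scale $a(y)-b(x)$ existed, uniqueness on these overlapping intervals would make $a$ and $b$ affine with a common slope. Then $0$ and $1$ would be tied from $\tfrac12$. But $D(\tfrac12,0)<D(\tfrac12,1)$. ∎

This completes the proof of Theorem 1. It also shows that the four-stimulus conditions of [18] do not imply a global model, even on a continuous domain.

## 4 Discussion

On a continuous domain, the addtree model has no ordinal consequences beyond those visible on seven stimuli. When it holds, triadic judgments determine both the shape of the tree and its distances, up to a unit and an additive constant.

### Comparisons to other methods

Reconstruction of trees from triadic comparisons was studied by Kannan and Warnow [9]. Kearney [10] gave a six-point condition under which the sets $H(u,z)$ are compatible splits of a tree, and Proposition 1 uses this idea. That condition concerns branching and does not supply lengths. Finding a weighted tree is the problem that Shah and Farach-Colton [17] proved NP-hard. The form (3) is the caterpillar structure that also appears in the work of Arrepol, Soto-Gomez and Thraves Caro on finite Robinson spaces [2].

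In measurement theory, Scott and Suppes [16] showed that some ordinal models have no finite universal axiomatization on finite sets. Beals, Krantz and Tversky [4] obtained metrics with additive segments from an ordering of all pairs, using solvability axioms. Here only triads are compared, and continuity and path-connectedness are the only structural assumptions. Uniqueness theorems for ordinal embedding, such as [12], start from data known to come from the model.

On an arc, the closest results concern means. Aczél [1] characterized the case $a=b$ of (7) by bisymmetry, and means of the general form (7) were studied by Matkowski [13]. The Thomsen condition comes from web geometry [5], and (5) resembles the crossed-inverse property of loops [3]. The last step of Proposition 3 is an instance of the local-to-global principle of Chateauneuf and Wakker [7]. What is new in that proposition is that the degenerate condition (5) forces additivity, with no differentiability assumption.

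### Experimental design

Exact ties cannot be observed, and condition (b) makes them unnecessary. Suppose that there are no local minima and that the global model fails. Then the strict judgments on some seven stimuli exclude every addtree, and the same is true of all nearby sets of seven. So seven independent draws from any distribution of full support give an incompatible set with positive probability.

The proof also suggests where to look. The only configuration that uses all seven stimuli is (6). It involves five comparisons in addition to those that establish the order of the stimuli.

### Limitations and caveats

The hypotheses concern the underlying judgments on the whole domain. Compatibility of every seven members of one finite sample does not establish them, and we give no lower bound on the probability of finding a violation.

The scale in (c) cannot always be made positive by adding one constant. For example, $d(x,y)=\log y-x$, for $0\le x<y\le1$, defines a continuous domain. By uniqueness, every addtree scale that represents it is unbounded below. This does not affect any finite set of stimuli, and it cannot occur in the setting of Proposition 4.

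### Variations, extensions and open issues

A quantitative theorem would relate the frequency of incompatible sets of seven to the error of the best global tree. We have not determined the smallest number of stimuli that suffices in Proposition 4. It also remains open whether, on continuous domains, graphs with a bounded number of cycles have a similar ordinal characterization, along the lines suggested in [18].

## Appendix: Compatibility on Six Stimuli

Suppose that judgments on an interval satisfy (2), and have a midpoint function with both partial derivatives in $[0.4,0.6]$. Let $x_1<\dots<x_6$, and write $m_{ik}=m(x_i,x_k)$ and $g_i=x_{i+1}-x_i$.

By (11), any increasing $a$ and $b$ give an addtree scale. Write $\alpha_i=a(x_{i+1})-a(x_i)$ and $\beta_i=b(x_{i+1})-b(x_i)$. By (4), we need positive increments such that, for $i<j<k$,
$$(\alpha_j+\dots+\alpha_{k-1})-(\beta_i+\dots+\beta_{j-1})\quad\text{has the sign of}\quad m_{ik}-x_j .$$
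We call this the requirement for $(i,k)$ at $j$. Below, $z\doteq z_0$ means that we take $z=z_0$ if the relevant requirement is a tie, and $z$ slightly smaller otherwise.

The increment $\alpha_2$ occurs only at $j=2$, and $\beta_4$ only at $j=5$. They can be chosen last, provided that
$$\begin{aligned}
&\text{(L)}\quad m_{1k}\le x_2\ \Longrightarrow\ \beta_1>\alpha_3+\dots+\alpha_{k-1} &&(k=4,5,6),\\
&\text{(R)}\quad m_{i6}\ge x_5\ \Longrightarrow\ \alpha_5>\beta_i+\dots+\beta_3 &&(i=1,2,3).
\end{aligned}$$
It remains to meet (L), (R), and the requirements at $3$ and $4$.

**Case A: $m_{15}<x_3$ and $m_{26}>x_4$.** Take $\beta_2>\alpha_4$ if $m_{25}\le x_3$, and $\alpha_4>\beta_2$ otherwise. Then $\alpha_3$ can be chosen for $(2,4)$ and $(2,5)$ at $3$, and $\beta_3$ for $(3,5)$ and $(2,5)$ at $4$. Take $\beta_1$ and $\alpha_5$ large, with their difference chosen for $(1,6)$ at $3$ and $4$. Make $\beta_1-\alpha_5$ large if $m_{16}\le x_2$, and make $\alpha_5-\beta_1$ large if $m_{16}\ge x_5$. All conditions then hold.

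Outside Case A, we may reflect the interval and assume that $m_{15}\ge x_3$. Then (L) can apply only with $k=4$.

**Case B: $m_{15}\ge x_4$.** Choose $\beta_1,\beta_2,\alpha_3$ for $(1,4)$ and $(2,4)$ at $3$, with $\beta_1>\alpha_3$ if $m_{14}<x_3$. Take any $\beta_3$. Take $\alpha_4\ge\beta_1+\beta_2+\beta_3$, with equality exactly when $m_{15}=x_4$, and take $\alpha_5$ large. All conditions then hold.

**Case C: $x_3\le m_{15}<x_4$.** The requirements at $3$ follow from those for $(1,4)$, $(2,4)$ and $(1,5)$. Given any $\beta_2$ and $\alpha_4$, we meet them as follows.

- If $m_{14}\ge x_3$, take $\alpha_3$ large and $\beta_1\doteq\alpha_3-\beta_2$.
- If $m_{14}<x_3$, take $\alpha_3$ near $\beta_2$, with the sign of $\alpha_3-\beta_2$ required by $(2,4)$, and take $\beta_1\doteq\alpha_3+\alpha_4-\beta_2$.

In both alternatives, $\beta_1+\beta_2>\alpha_4$. Moreover, (L) holds if $\alpha_4>\beta_2$, and $\beta_1>\alpha_4$ if $m_{24}>x_3$.

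*Case C1: $m_{26}\le x_4$.* Here $x_3<m_{26}\le x_4$, which is the mirror image of Case C. The mirrored choice of $\beta_3$ and $\alpha_5$ meets the requirements at $4$, and it meets (R) if $\beta_2>\alpha_4$. We can therefore finish unless both (L) and (R) apply, that is, unless $m_{14}\le x_2$ and $m_{36}\ge x_5$. But that would give
$$g_2\le m_{15}-m_{14}\le0.6\,g_4,\qquad g_4\le m_{36}-m_{26}\le0.6\,g_2,$$
which is impossible.

*Case C2: $m_{26}>x_4$.* Take $\alpha_4>\beta_2$, and choose $\beta_3$ for $(3,5)$ and $(2,5)$ at $4$. The requirement for $(1,5)$ at $4$ holds because $\beta_1+\beta_2>\alpha_4$. If $m_{16}>x_4$, take $\alpha_5$ large, and we are done.

Otherwise take $\alpha_5\doteq\beta_1+\beta_2+\beta_3-\alpha_4$. This meets the remaining requirements at $4$, as well as (R) for $i=3$, and (R) does not apply for $i=1$. If it applies for $i=2$, then $g_4\le m_{26}-m_{16}\le0.6\,g_1$, so
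$$m_{24}-m_{15}\ge0.4\,g_1-0.6\,g_4>0 .$$
Hence $m_{24}>x_3$ and $\beta_1>\alpha_4$, which gives $\alpha_5>\beta_2+\beta_3$ as required. ∎
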